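# A Least-Counterexample Proof of the Minimax-BRG Criterion for Nonblockingness in Bounded Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Gu, Ma, Li and Giua: a bounded Petri net is *nonblocking* if and only if its *minimax basis reachability graph* (minimax-BRG) is *unobstructed* and its reachable dead markings are all final. We assume that no implicit transition is isolated, a convention that is tacit in the original and cannot be dropped. The proof examines a single marking, the lexicographically least blocking one. Either it is dead, or one firing takes it to a blocking node of the graph. No explanation has to be extended to a maximal one. The argument also shows that the criterion holds for a subgraph of the minimax-BRG that can be arbitrarily smaller.

**Index Terms:** Petri net, nonblockingness, basis reachability graph, maximal explanation.

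## I. Introduction

In supervisory control, a plant is called *nonblocking* if it can reach a final state whatever it has done so far [8]. For Petri nets this property is studied in [2]. When the net is bounded it can be read off the reachability graph, but that graph is often too large to build.

The *basis reachability graph* (BRG) of [1], [6] is a more compact object. The transitions are divided into explicit and implicit ones, and the graph records each explicit firing together with a *minimal* implicit sequence that enables it. The work in [3] shows that a BRG can miss blocking behavior. Gu, Ma, Li and Giua [4] therefore add the *maximal* enabling sequences, and obtain the minimax-BRG. Their main theorem [4, Theorem 2] characterizes the nonblockingness of a bounded plant through this graph and the dead markings. A later paper [5] works with the ordinary BRG, but requires the implicit transitions to be non-conflicting and non-increasing. To our knowledge, the argument of [4] is the only one available for general basis partitions.

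That argument starts from an arbitrary reachable marking and continues until an explicit transition fires. The implicit sequence obtained need not be maximal, so the run may miss the nodes of the graph. One must then enlarge the sequence to a maximal one and prove that the added transitions can also fire after the explicit transition. We avoid both steps by choosing the starting marking well. The contributions are the following:

- We prove the criterion of [4] for every bounded plant, every set of final markings, and every basis partition without isolated implicit transitions. Plants with and without deadlocks are treated at once, and no outside result about Petri nets is assumed.
- We deduce from the proof that the only maximal explanations needed are those already computed in [4] to detect deadlocks. Moreover, boundedness can be dropped if every implicit transition has an input place, although the graph may then be infinite.

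Two ingredients are classical and are reproved for completeness: the state equation of acyclic nets [7], and the description of reachable markings by basis markings [1], [6]. Markings at which no implicit transition can fire are used in [4] to locate deadlocks, and in [5] under the restrictions above. Lexicographic descent is a standard termination device. What is new here is its use to select a blocking marking at which the explanation is already maximal.

Section II fixes the notation, and Section III contains the proof. Section IV compares it with the original and derives the extensions. Section V concludes.

## II. Preliminaries

### A. Petri Nets

Let $N=(P,T,Pre,Post)$ be a Petri net with $m$ places, finitely many transitions, and incidence matrix $C=Post-Pre$. A *marking* is a vector $M\in\mathbb N^m$. It *enables* $t\in T$ if $M\ge Pre(\cdot,t)$. We then write $M[t\rangle M'$, where $M'=M+C(\cdot,t)$, and call $M'$ a *successor* of $M$. This notation extends to sequences $\sigma\in T^*$. The *firing vector* $\varphi(\sigma)$ counts the occurrences of each transition in $\sigma$.

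We write $R(N,M)$ for the set of markings reachable from $M$, including $M$ itself. The marked net $\langle N,M_0\rangle$ is *bounded* if $R(N,M_0)$ is finite. A marking is *dead* if it has no successor. A transition is *isolated* if it has neither input nor output places.

**Definition 1:** A *plant* $G=(N,M_0,\mathcal M_F)$ is a marked net with a set $\mathcal M_F$ of *final* markings. A marking $M\in R(N,M_0)$ is *blocking* if $R(N,M)\cap\mathcal M_F=\emptyset$. The plant is *nonblocking* if it has no blocking marking. $\square$

Thus a blocking marking is not final, and all its successors are blocking.

### B. Minimax Basis Reachability Graph [4]

**Definition 2:** A *basis partition* $\pi=(T_E,T_I)$ splits $T$ into *explicit* and *implicit* transitions so that the sub-net formed by $P$ and $T_I$ has no directed cycle. Put $n_I=|T_I|$, and let $C_I$ be the incidence matrix of this sub-net. The *implicit reach* $R_I(M)$ is the set of markings reached from $M$ by sequences in $T_I^*$. $\square$

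**Definition 3:** The *explanation vectors* of $t\in T_E$ at $M$ form the set
$$Y(M,t)=\{\varphi(\sigma)\in\mathbb N^{n_I}\mid \sigma\in T_I^*,\ M[\sigma t\rangle\}.$$
Its minimal and maximal elements in the componentwise order form $Y_{\min}(M,t)$ and $Y_{\max}(M,t)$. $\square$

**Definition 4:** The *minimax-BRG* $\mathcal B_{\mathcal M}$ is the smallest labelled digraph that has $M_0$ as a node and obeys the following rule. For each node $M_b$, each $t\in T_E$ and each $\mathbf y\in Y_{\min}(M_b,t)\cup Y_{\max}(M_b,t)$, the marking
$$M_b+C_I\mathbf y+C(\cdot,t)$$
is a node, and an arc labelled $(t,\mathbf y)$ leads to it from $M_b$. $\square$

We write $M_b\leadsto M_b'$ if a directed path, possibly empty, leads from $M_b$ to $M_b'$ in $\mathcal B_{\mathcal M}$.

**Definition 5:** The graph $\mathcal B_{\mathcal M}$ is *unobstructed* if for each node $M_b$ there is a node $M_b'$ with $M_b\leadsto M_b'$ and $R_I(M_b')\cap\mathcal M_F\ne\emptyset$. $\square$

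Throughout, we fix a *topological order* of $P\cup T_I$, that is, a linear order in which every arc of the implicit sub-net points forward.

**Proposition 1** ([7]): Given a basis partition, markings $M,M'$ and $\mathbf y\in\mathbb N^{n_I}$, we have $M'=M+C_I\mathbf y$ if and only if $M[\sigma\rangle M'$ for some $\sigma\in T_I^*$ with $\varphi(\sigma)=\mathbf y$.

*Proof:* (only if) Let $\sigma$ list the implicit transitions in topological order, each $u$ being repeated $\mathbf y(u)$ times. At any place $p$, the transitions that add tokens come strictly before those that remove tokens. The count at $p$ after any removal is therefore at least its last value $M'(p)\ge0$. Hence every transition of $\sigma$ finds the tokens it needs.

(if) This follows from the firing rule. $\blacksquare$

## III. Verifying Nonblockingness Using the Least Blocking Marking

### A. Unobstructiveness and Blocking Nodes

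We first prove the basic property of basis markings from [1], [6], starting at an arbitrary node.

**Proposition 2:** Given a marked net with a basis partition, every node $M_b$ of $\mathcal B_{\mathcal M}$ satisfies
$$R(N,M_b)=\bigcup_{M_b\leadsto M_b'}R_I(M_b').\tag{1}$$

*Proof:* Let $U$ be the right-hand side. Each arc is realized by a firing sequence, so $U\subseteq R(N,M_b)$. Since $U$ contains $M_b$ and is closed under implicit firings, it remains to show that it is closed under explicit ones.

Let $M_b\leadsto M_b'$, let $M=M_b'+C_I\mathbf y\in R_I(M_b')$ with $\mathbf y\in\mathbb N^{n_I}$, and let $M[t\rangle M'$ with $t\in T_E$. Then $\mathbf y\in Y(M_b',t)$, so some $\mathbf y'\le\mathbf y$ lies in $Y_{\min}(M_b',t)$. The arc $(t,\mathbf y')$ leads from $M_b'$ to a node $M_b''$ with $M'=M_b''+C_I(\mathbf y-\mathbf y')$. By Proposition 1, $M'\in R_I(M_b'')\subseteq U$. $\blacksquare$

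All nodes are reachable from $M_0$, and intersecting both sides of (1) with $\mathcal M_F$ gives
$$\mathcal B_{\mathcal M}\text{ is unobstructed}\iff\text{no node of }\mathcal B_{\mathcal M}\text{ is blocking}.\tag{2}$$

### B. Nonblockingness of Bounded Plants

We compare markings *lexicographically*: $M'\prec M$ if $M'(p)<M(p)$ at the first place $p$, in the topological order, where they differ. Every nonempty subset of $\mathbb N^m$ has a $\prec$-least element, found by minimizing the coordinates one after another.

**Lemma 1:** Given a bounded marked net with a basis partition, if $u\in T_I$ is not isolated and $M[u\rangle M'$, then $M'\prec M$.

*Proof:* Transition $u$ has an input place, since otherwise it could fire forever from $M_0$ and make an output place unbounded. Its input places precede its output places, so the first place that it changes loses tokens. $\blacksquare$

**Theorem 1** ([4, Theorem 2]): Let $G$ be a bounded plant with a basis partition in which no implicit transition is isolated. Then $G$ is nonblocking if and only if $\mathcal B_{\mathcal M}$ is unobstructed and every reachable dead marking is final.

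*Proof:* (only if) No node is blocking, so $\mathcal B_{\mathcal M}$ is unobstructed by (2). A reachable dead marking reaches only itself, so it must be final.

(if) Suppose that there are blocking markings, and let $M$ be the $\prec$-least one. Its successors are blocking, so by Lemma 1 it *enables no implicit transition*. It is not final, and hence not dead. Therefore $M[t\rangle M'$ for some $t\in T_E$, and $M'$ is blocking.

By (1) applied to $M_0$, the marking $M$ is reached from some node $M_b$ by an implicit sequence. The firing vector $\mathbf y$ of this sequence lies in $Y(M_b,t)$. If $M_b$ enabled an implicit sequence with firing vector $\mathbf y'\gneq\mathbf y$, then
$$M+C_I(\mathbf y'-\mathbf y)=M_b+C_I\mathbf y'\ge\mathbf 0,$$
and by Proposition 1, $M$ would enable an implicit transition. Hence $\mathbf y\in Y_{\max}(M_b,t)$. The blocking marking $M'=M_b+C_I\mathbf y+C(\cdot,t)$ is thus a node, which contradicts (2). $\blacksquare$

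When no dead marking is reachable, the second condition is vacuous and we obtain the criterion for deadlock-free plants [4, Theorem 1].

**Remark 1:** Isolated implicit transitions are tacitly excluded in [4], where the proof of Lemma 1 uses that implicit sequences have bounded length. Without this convention the statement is false. Take one place holding one token, $\mathcal M_F=\{M_0\}$ and $T_E=\emptyset$. Let one implicit transition remove the token, and let a second be isolated. No marking is dead, and $\mathcal B_{\mathcal M}$ consists of the final node $M_0$ alone. Yet the empty marking is blocking. $\square$

## IV. Discussions

### A. Comparison With the Original Proof

Besides the state equation, the proof of [4, Theorem 2] has five steps:

1. The implicit reaches of the nodes cover the reachability set [4, Proposition 2]. This is imported from [1].
2. Unobstructiveness means that all nodes are nonblocking [4, Proposition 4]. This uses a repeated rearrangement of firing sequences, taken from the proof of [1, Theorem 3.8].
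3. A run that cannot reach a deadlock can be continued to an explicit firing, as in [4, Lemma 1].
4. The resulting explanation lies below a maximal one, as in [4, Lemma 2]. This rests on the finiteness of the set of explanation vectors.
5. The surplus of that maximal explanation can fire after the explicit transition, so that the run rejoins the graph [4, Proposition 5].

In the present proof, steps 1 and 2 are two readings of identity (1), and step 3 is replaced by the choice of a least element. Steps 4 and 5 are not needed, because the explanation at hand is maximal and the very next firing lands on a node. In particular, we never have to prove that a set of explanation vectors is finite. The original argument postpones implicit transitions for both minimal and maximal explanations, whereas we do so only for minimal ones, in Proposition 2.

### B. A Smaller Graph and Unbounded Plants

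Following [4], let $Y_{I,\max}(M)$ be the set of maximal elements among the firing vectors of *all* implicit sequences enabled at $M$. Define $\mathcal B'$ as in Definition 4, with $Y_{\max}(M_b,t)$ replaced by its subset
$$Y(M_b,t)\cap Y_{I,\max}(M_b).$$
Then $\mathcal B'$ is a subgraph of $\mathcal B_{\mathcal M}$. Its unobstructiveness is defined as in Definition 5.

**Corollary 1:** Let $G$ be a plant, bounded or not, with a basis partition in which every implicit transition has an input place. Then the equivalence of Theorem 1 holds both for $\mathcal B_{\mathcal M}$ and for $\mathcal B'$.

*Proof:* Boundedness and the absence of isolated implicit transitions were used only to obtain an input place in Lemma 1. Proposition 2 requires only that every arc carry an explanation vector and that all minimal ones be present, so (1) and (2) hold for $\mathcal B'$ as well. Finally, the proof of Theorem 1 shows that its vector $\mathbf y$ lies in $Y(M_b,t)\cap Y_{I,\max}(M_b)$. $\blacksquare$

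For an unbounded plant the graphs may be infinite, so the corollary does not give a decision procedure. For a bounded plant, the sets $Y_{I,\max}(M_b)$ are those used by the deadlock test in [4, Algorithm 2]. Working with $\mathcal B'$ thus requires one set of maximal vectors per node instead of $|T_E|+1$.

**Example 1:** Take places $p_1,p_2,p_3$ and $M_0=[1\ k\ 0]^{\mathrm T}$ with $k\ge1$. The only explicit transition $t$ removes a token from $p_1$ and puts it back. Implicit transitions $u_1$ and $u_2$ remove a token from $p_1$ and $p_2$, respectively, and implicit transition $u_3$ moves a token from $p_2$ to $p_3$.

Here $Y_{\min}(M_0,t)=\{\mathbf 0\}$ and $Y_{\max}(M_0,t)=\{[0,\ k-j,\ j]^{\mathrm T}\mid 0\le j\le k\}$. So $\mathcal B_{\mathcal M}$ has $k+2$ nodes, namely $M_0$ and the markings $[1\ 0\ j]^{\mathrm T}$. Every vector in $Y_{I,\max}(M_0)$ includes a firing of $u_1$, which disables $t$. Hence $M_0$ is the only node of $\mathcal B'$. With either graph, the $k+1$ dead markings $[0\ 0\ j]^{\mathrm T}$ must still be tested. $\square$

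## V. Conclusions and Future Work

We have derived the minimax-BRG criterion, for bounded plants without isolated implicit transitions, from one observation: the least blocking marking is either dead or one firing away from a blocking node. The same observation shows that the subgraph $\mathcal B'$ suffices. We have not measured the effect of this reduction on running time, and testing it on the benchmarks of [4] is left for future work.
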